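\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{gridcode}{Grid Code}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Rb}{\overline{\mathbb R}}
\allowdisplaybreaks

\begin{document}

\title{Grid Codes under Reserve Saturation:\\ An Exact Disc Condition for Nyquist Envelopes\\ on Linearized Lossless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which Nyquist-envelope grid codes keep their stability guarantee when frequency reserves saturate. The setting is the active-power--frequency channel of a linearized lossless network of arbitrary size. Each device has an arbitrary inertia, a damping $d>0$ per unit rating that does not saturate, and a stable, strictly proper reserve controller $K(s)$ whose output does. We obtain three results. (i) With plain clipping, or with any common strictly positive real anti-windup filter around the limiter, an open envelope with connected sections can guarantee stability only if, at every frequency, it fits into a disc $|K-c|^2<4d\re c$. Otherwise some network of compliant devices has a nonconstant periodic solution. (ii) The same condition suffices for global exponential stability. Plain clipping achieves this if the sections are symmetric about the real axis, and one common filter achieves it on any compact part of a general envelope. (iii) The recently proposed Next-Generation Grid Code admits periodic solutions under plain clipping. It is repaired by returning the clipped power to the controller input through a static gain, and we find exactly which gains work. For the stability conditions of that code alone, the only such gain is $1/(2d)$. The repaired code also bounds the rate of change of frequency at every bus under saturation.
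\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{rid} codes are meant to let a system operator accept a device without knowing its internal model or its future neighbors. The Next-Generation Grid Code (NGGC) of H\"aberle et al.\ \cite{nggc} pursues this aim in the frequency domain. It prescribes an envelope in the complex plane, accepts every device whose Nyquist plot stays inside, and derives stability of the interconnection by passivity. Related decentralized certificates appear in \cite{pates,hallinan} and are surveyed in \cite{survey}.

A Nyquist plot describes a device only while none of its limits is active. The reference incident of a grid code, however, is the event for which the reserves are sized, and a unit with little headroom saturates much earlier. One therefore needs to know which envelopes still guarantee stability once reserves saturate. A sufficient condition cannot settle this, since an envelope that fails it may still be safe.

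This work gives a necessary and sufficient condition within the active-power--frequency model of \cite{nggc}, extended by limits on the reserve controllers. Regarding \emph{(i) necessity}, the half-plane $\re K>-d$ of the linear theory must be replaced, frequency by frequency, by a disc. If an envelope fits into none of these discs at a single frequency, we construct compliant controllers and a finite network with an exact periodic solution. Regarding \emph{(ii) sufficiency}, the disc condition yields global exponential stability, with plain clipping for symmetric envelopes and with a suitable common filter on compact parts of all others. Regarding \emph{(iii) code design}, we determine how the discs change under static anti-windup feedback. At exactly one gain they open up into the whole half-plane. This gives a repair of the NGGC that needs no model of the reserve controller.

Earlier decentralized results for nonlinear devices give sufficient conditions. They rest on passivity \cite{kasis}, on scaled relative graphs \cite{srg}, or on a specific limiting controller \cite{gross}. Our sufficiency proof is of the same classical kind and uses the multipliers of Zames and Falb \cite{zf}; the discs are a network analogue of the off-axis circle criterion \cite{cho}. Feeding the clipped signal back to the controller input goes back to the conditioning technique \cite{hanus}, and multiplier analysis of such schemes is developed in \cite{kothare}.

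The main new contribution is the converse. Individual loops that oscillate despite linear stability have been known since \cite{fitts}. General converse theorems, in contrast, let the destabilizing element range over a class of operators \cite{khong}, or lift the loop and construct a vector-valued nonlinearity \cite{ks}. For a fixed scalar loop, the Zames--Falb test is not necessary \cite{kharitenko}. Here the nonlinearity is the ordinary scalar saturation, the interconnection consists of transmission lines, and every bus carries a compliant device. We are not aware of an earlier exact characterization of envelopes in this setting.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:cert} states the characterization. Section~\ref{sec:nggc} applies it to the NGGC. Section~\ref{sec:case} works out three analytical case studies. The proofs of the main results are in the appendices.

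\section{Power System Model}\label{sec:model}
All transfer functions are real and rational. We write $\Rb=\mathbb R\cup\{\infty\}$ for the frequency axis closed into a circle, and $^*$ for the conjugate (transpose).

\subsection{Network Dynamics}
As in \cite{nggc}, the network is described by the weighted Laplacian $L$ of a connected undirected graph. The device at bus $i$ has rating $r_i>0$ and, per unit rating, inertia $m_i>0$ and damping $d>0$. The angles $\theta$ and frequency deviations $f$ obey
\begin{equation}\label{eq:net}
\dot\theta=f,\qquad r_i(m_i\dot f_i+df_i+u_i)=p_i-(L\theta)_i ,
\end{equation}
where $p$ is a constant power imbalance and $u_i$ is the reserve response. The factor $2\pi$ is absorbed into $L$, and $R=\operatorname{diag}(r_i)$.

\subsection{Device Dynamics with Limited Reserves}
A \emph{controller} is a stable, strictly proper transfer function $K_i$. It demands the reserve $y_i$, of which $u_i$ is delivered and $v_i$ is clipped:
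\begin{equation}\label{eq:dev}
\begin{aligned}
y_i&=K_i(s)(f_i-gv_i),\qquad v_i=y_i-u_i,\\
u_i&=\sat_i\big(y_i+(M(s)-1)v_i\big).
\end{aligned}
\end{equation}
Here $\sat_i$ is the projection onto a compact interval with $0$ in its interior. The code prescribes the anti-windup gain $g\ge0$ and the \emph{filter} $M$, where $M$ and $M^{-1}$ are stable and $M(\infty)=1$. \emph{Plain clipping} is the case $g=0$, $M=1$, that is, $u_i=\sat_i(K_if_i)$. The last equation in \eqref{eq:dev} is equivalent to
\begin{equation}\label{eq:z}
u_i=\sat_i(u_i+z_i),\qquad z_i=M(s)v_i .
\end{equation}

For small signals $z_i=0$, and the per-unit transfer function from power to frequency is
\begin{equation}\label{eq:D}
D_i(s)=\big(m_is+d+K_i(s)\big)^{-1},
\end{equation}
whatever $g$ and $M$ are. The modeling assumption added to \cite{nggc} is that the term $K_i$ is limited, while the inertia and damping terms are not.

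\subsection{Envelopes and Safe Codes}
An \emph{envelope} is an open set
\[
\Omega\subset\Rb\times\{\kappa\in\mathbb C:\re\kappa>-d\}
\]
whose sections $\Omega_\omega$ are connected and satisfy $\Omega_{-\omega}=\Omega_\omega^*$, and with which at least one controller complies. A controller \emph{complies} with a set if the set contains its graph $\{(\omega,K(\jj\omega)):\omega\in\Rb\}$. The bound $\re\kappa>-d$ is the small-signal passivity condition of \cite{nggc}. Sections need be neither convex nor bounded. The envelope is \emph{symmetric} if $\Omega_\omega^*=\Omega_\omega$ for all $\omega$.

The state of \eqref{eq:net}--\eqref{eq:dev} consists of the angles modulo a common shift, the frequencies, and the states of minimal realizations of the controllers and filters. For $\Omega'\subset\Omega$, the code $(\Omega',g,M)$ is \emph{safe} if every network whose controllers comply with $\Omega'$ has a globally exponentially stable equilibrium. This must hold for all network sizes, line weights, ratings, inertias, limits and imbalances.

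Finally, a filter is \emph{regular} on $\Omega'$ if
\begin{equation}\label{eq:reg}
\re\big[M(\jj\omega)^*(1+g\kappa)\big]>0\quad\text{for all }(\omega,\kappa)\in\Omega'.
\end{equation}
This is the circle criterion for the internal loop of one device whose bus frequency is held fixed. For $g=0$ it asks that $\re M(\jj\omega)>0$. The filter $M=1$ is regular on every envelope if $g\le1/d$.

\section{Device-Level Certification under Saturation}\label{sec:cert}
\subsection{The Disc Condition}
For phasors $f$ and $u$, the dissipation of a device is
\[
P(f,u)=d|f|^2+\re(f^*u).
\]
If the controller has the value $\kappa$ and the input $e$, then $f=e+gv$ and $u=\kappa e-v$. For $\mu\in\mathbb C$ define the Hermitian form
\begin{align}
Q_{\kappa,\mu}(e,v)&=P(f,u)-\re(\mu u^*v)\notag\\
&=(d+\re\kappa)|e|^2+(dg^2-g+\re\mu)|v|^2\notag\\
&\quad-\re\big[(1-2dg+(\mu-g)\kappa^*)e^*v\big].\label{eq:Q}
\end{align}
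Let $\mathcal D(\mu)$ be the set of $\kappa$ for which this form is positive definite. Explicitly, $\re\kappa>-d$ and
\begin{multline}\label{eq:disc}
|1-2dg+(\mu-g)\kappa^*|^2\\<4(d+\re\kappa)(dg^2-g+\re\mu).
\end{multline}
If it is not empty, $\mathcal D(\mu)$ is a disc for $\mu\ne g$ and a half-plane for $\mu=g$. For $g=0$ and $c=1/\mu$ it is
\begin{equation}\label{eq:disc0}
|\kappa-c|^2<4d\re c .
\end{equation}
An envelope satisfies the \emph{disc condition} if
\begin{equation}\tag{DC}\label{eq:DC}
\forall\,\omega\in\Rb\quad\exists\,\mu\in\mathbb C:\qquad\Omega_\omega\subset\mathcal D(\mu).
\end{equation}
No relation between the discs at different frequencies is required.

\begin{theorem}\label{thm:main}
Let $\Omega$ be an envelope and $0\le g\le1/d$.
\begin{itemize}
\item[(a)] $\Omega$ satisfies \eqref{eq:DC} if and only if, for every compact $\Omega'\subset\Omega$, there is a filter $M$, regular on $\Omega'$, such that $(\Omega',g,M)$ is safe.
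\item[(b)] A symmetric $\Omega$ satisfies \eqref{eq:DC} if and only if $(\Omega,g,1)$ is safe.
\end{itemize}
\end{theorem}
Appendix~\ref{app:main} derives the theorem from the next two propositions. Both hold for every $g\ge0$.

\subsection{Stability Certificate}
\begin{proposition}\label{prop:suff}
Let $H$ be stable and strictly proper, with a nonnegative impulse response and $H(0)<1$; the choice $H=0$ is allowed. Suppose that for every $\omega\in\Rb$ there is a $\lambda>0$ with
\[
K_i(\jj\omega)\in\mathcal D\big(\lambda M(\jj\omega)(1-H(\jj\omega))\big)\quad\text{for all }i.
\]
Then \eqref{eq:net}--\eqref{eq:dev} has a globally exponentially stable equilibrium.
\end{proposition}
The proof is in Appendix~\ref{app:suff}. The factor $\lambda$ may depend on $\omega$ because the network is lossless at each frequency separately.

\subsection{Converse}
\begin{proposition}\label{prop:nec}
Let the envelope $\Omega$ violate \eqref{eq:DC}, and let $K_0$ comply with $\Omega$. There is a compact $\Omega'\subset\Omega$, containing the graph of $K_0$, with the following property. For every filter that is regular on the graph of $K_0$, there is a finite list of controllers complying with $\Omega'$ such that, for every $m_0>0$, some network with controllers from this list, inertias $m_i\ge m_0$, symmetric limits and $p=0$ has a nonconstant periodic solution.
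\end{proposition}
The proof is in Appendix~\ref{app:nec}. Its idea is that saturation distinguishes signals with the same spectral content. Many tones with aligned phases form tall, short pulses, which are clipped almost entirely. The same tones with scattered phases have a low amplitude and pass almost unchanged. When \eqref{eq:DC} fails, the envelope leaves room for controllers whose demand is a sum of two such signals, and whose total dissipation is negative at every tone. A lossless network tuned to these tones then sustains the oscillation.

\begin{remark}
The equilibrium of each of these networks is locally exponentially stable (Appendix~\ref{app:suff}, first step), so no small-signal study reveals the oscillation. The construction uses high-order controllers, many buses and large inertias, none of which an envelope code excludes. We do not claim that the periodic solutions are attracting.
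\end{remark}

\section{A Grid Code for Limited Reserves}\label{sec:nggc}
The frequency code NGGC~1 of \cite{nggc} imposes the following conditions on $D$ in \eqref{eq:D}, for $\omega\ge0$:
\begin{itemize}
\item (1-i), (1-ii): $D$ is stable and strictly proper, and $\re D(\jj\omega)>0$;
\item (1-iii): $\angle D(\jj\omega)\in[-\pi/2,\pi/6]$;
\item (1-iv): $|D(\jj\omega)|\le\varepsilon_{\rm f}$ for $\omega\ge\omega_{\rm bw}$;
\item (1-v)--(1-vii): upper bounds on $\|D\|_\infty$, on $|D(0)|$ and on $\lim_{\omega\to\infty}|\omega D(\jj\omega)|$;
\item (1-viii): $\re[D(\jj\omega)^{-1}]>\eta$.
\end{itemize}
We apply them per unit rating and read (1-viii) with a strict inequality. The constants in (1-iv)--(1-vii) are arbitrary positive numbers.

\begin{theorem}\label{thm:nggc}
Let $0\le\eta<d$, $g\ge0$ and $M=1$.
\begin{itemize}
\item[(a)] Every network of devices satisfying (1-i)--(1-viii) has a globally exponentially stable equilibrium if and only if
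\begin{equation}\label{eq:gain}
|1-2dg|\le2g\sqrt{d\eta}.
\end{equation}
Sufficiency uses only (1-viii). If \eqref{eq:gain} fails, as it does for plain clipping, some compliant network has a nonconstant periodic solution.
\item[(b)] If \eqref{eq:gain} and (1-viii) hold, then after a step $\Delta p$ applied at an equilibrium,
\begin{equation}\label{eq:rocof}
\sum_ir_im_i\dot f_i(t)^2\le\sum_i\frac{\Delta p_i^2}{r_im_i}\qquad\text{for all }t>0.
\end{equation}
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:nggc}. Part (a) does not contradict \cite{nggc}, whose guarantees are small-signal statements. For $\eta=0$, condition (1-viii) reduces to (1-ii), and \eqref{eq:gain} leaves the single value $g=1/(2d)$. In system units this gives the following rule.

\begin{gridcode}[Frequency Regulation with Limited Reserves]
A unit with non-saturating damping $d_i>0$ shall satisfy NGGC~1. It shall also subtract its undelivered reserve power, divided by $2d_i$, from the frequency signal that enters its reserve controller.
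\end{gridcode}

The rule leaves the small-signal behavior unchanged. It covers arbitrary dampings $d_i$, since (1-ii) is invariant under scaling and one may set $r_i=d_i/d$. For a step of size $\Delta p_0$ at one bus, \eqref{eq:rocof} gives $|\dot f_i(t)|\le|\Delta p_0|/\min_l(r_lm_l)$. Condition (1-vii), imposed in system units as in \cite{nggc}, therefore enforces the prescribed RoCoF limit at every bus, whether or not reserves saturate.

\section{Case Studies}\label{sec:case}
All three studies concern plain clipping.

\subsection{Case Study I: The Largest Tolerance}
Suppose that a section of the envelope is a disc of radius $\varrho$ around a reference value $c$ with $\re c\ge d$. The linear theory and the disc condition require, respectively,
\[
\varrho\le d+\re c\qquad\text{and}\qquad\varrho\le2\sqrt{d\re c}.
\]
To see the second bound, suppose that the disc \eqref{eq:disc0} around $c$ lies in the one around $c'$. Then
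\[
|c'-c|\le2\sqrt d\,\big(\sqrt{\re c'}-\sqrt{\re c}\big).
\]
If $\re c'>\re c\ge d$, the right side is smaller than $\re c'-\re c$. Hence $c'=c$, and the disc around $c$ is maximal.

Saturation thus replaces twice the arithmetic mean of $d$ and $\re c$ by twice their geometric mean. For $d=1$ and a $5\%$ droop, $c=20$, the bound on the radius falls from $21$ to about $8.9$. It tends to zero with $d$.

\subsection{Case Study II: A Maximal Code around a Governor}
Let $c(s)=d+k_{\rm d}/(1+\tau s)$ with $k_{\rm d},\tau>0$, and consider the envelope
\[
|K(\jj\omega)-c(\jj\omega)|^2<4d\re c(\jj\omega).
\]
It is not symmetric, and it admits the governor $K=k_{\rm d}/(1+\tau s)$. We have $d/c=1-H$ with $H=k_{\rm d}/(d+k_{\rm d}+d\tau s)$. Proposition~\ref{prop:suff} with $\lambda=1/d$ shows that the code is safe. By Case Study~I and Proposition~\ref{prop:nec}, no strictly larger envelope is safe with plain clipping.

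\subsection{Case Study III: Two Buses}
For the stability conditions (1-i) and (1-ii) alone, two identical devices with positive real controllers of order four already suffice for an oscillation. The loop has several resonances, in the spirit of \cite{fitts}.

Take unit ratings, limits $\pm1$, inertia $m$ and a line of weight $2m$. We seek a $2\pi$-periodic solution with $f_2=-f_1$ and only odd harmonics. The Fourier coefficients at bus~1 must satisfy
\[
\hat f_k=-\hat u_k/(d+\jj X_k),\qquad X_k=m(k-4/k).
\]
Let $y=2\cos t+\delta\sin3t$, $u=\sat y$ and $I_k=\im(\hat y_k\hat u_k^*)$. At $\delta=0$ one has $\hat u_3=-\sqrt3/(4\pi)$, so $I_3>0$ for small $\delta>0$. Since $u\dot y$ has zero mean, $I_1=-3I_3<0$. As $X_1<0<X_3$, both required controller values
\[
\kappa_k=-(d+\jj X_k)\hat y_k/\hat u_k,\qquad k=1,3,
\]
have positive real part once $m$ is large. Fix such $\delta$ and $m$, and set
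\[
K(s)=\sum_{k=1,3}\frac{2\epsilon s}{s^2+2\epsilon a_ks+k^2-2\epsilon kb_k},
\]
with $w_k=1/(a_k+\jj b_k)$ in a small closed disc around $\kappa_k$. For small $\epsilon$ this controller is stable and positive real. It equals $w_k+O(\epsilon)$ at the harmonics $k=1,3$, and it is uniformly $O(\epsilon)$ at the higher ones.

Keep $\hat y_1$ and $\hat y_3$ fixed. The loop equations for the higher harmonics of $y$ then define a contraction in $L^2$, whose fixed point is $O(\epsilon)$ and continuous in $(w_1,w_3)$. The two remaining equations read $w_k=\kappa_k+O(\epsilon)$. They have a solution by Brouwer's theorem.

\section{Conclusion}
On linearized lossless networks, the disc condition decides which Nyquist envelopes can tolerate reserve saturation, in the sense of Theorem~\ref{thm:main}. A code that leaves reserves to plain clipping must keep its envelope within the discs \eqref{eq:disc0}. A code that also prescribes the anti-windup gain $1/(2d)$ can keep the entire half-plane.

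For plain clipping and a non-symmetric envelope, we have shown that the disc condition is necessary, but have proved sufficiency only when the phases of the centers are as in Proposition~\ref{prop:suff}. Closing this gap remains open, as do limits on the inertial response, the voltage channel, and nonlinear or lossy power flows.

\appendices
\section{Proof of the Stability Certificate}\label{app:suff}
Regard $z$ as an input and put $v=M^{-1}z$ and $u=y-v$. This makes \eqref{eq:net}--\eqref{eq:dev} a linear system with the same state, closed by the relation $u=\sat(u+z)$.

\subsubsection{The linear system is stable}
Let $z=0$ and $p=0$. The filter states then evolve autonomously, and their eigenvalues are the zeros of $M$. It remains to exclude an eigenvalue $s$ with $\re s\ge0$ and $v=0$. By the minimum principle, $d+\re K_i(s)>0$. If $s\neq0$, then
\[
\big[R\operatorname{diag}(m_is+d+K_i(s))+L/s\big]f=0 .
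\]
The matrix has a positive definite Hermitian part, so $f=0$. If $s=0$, then $f$ is a multiple of $\mathbf 1$, and summing \eqref{eq:net} gives $f=0$. In both cases the controller states vanish and $L\theta=0$, so the state is zero.

\subsubsection{A frequency-domain inequality}
Let $-W(s)$ be the transfer matrix from $z$ to $u$, so that $W(\infty)=I$. For finite $\omega$, the steady-state phasors produced by $z\ne0$ satisfy $\sum_ir_iP(f_i,u_i)=0$. For $\omega\ne0$ this follows by multiplying \eqref{eq:net} by $f_i^*$, summing and taking real parts. For $\omega=0$ one uses in addition that $f$ is a multiple of $\mathbf 1$. With $\mu=\lambda M(1-H)$, definition \eqref{eq:Q} gives
\[
\lambda\re\big[(Wz)^*R(1-H)z\big]=\sum_ir_iQ_{K_i,\mu}(e_i,v_i)>0 .
\]
Since $\|H\|_\infty=H(0)<1$, the matrix $G=RW(1-H)^{-1}$ is stable. Its Hermitian part is positive definite on the compact set $\Rb$. By causality and Parseval's identity, there is an $\epsilon>0$ such that
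\begin{equation}\label{eq:spr}
\int_0^T\zeta^\top G\zeta\,dt\ge\epsilon\int_0^T|\zeta|^2dt
\end{equation}
for all $T$ and $\zeta$. Moreover, $W(0)$ is invertible.

\subsubsection{An equilibrium exists}
In steady state $u=u^0-W(0)z$, where $u^0$ is determined by $p$. The map $u\mapsto\sat(u+W(0)^{-1}(u^0-u))$ sends the box of limits into itself. Brouwer's theorem gives a fixed point, and hence an equilibrium with values $u^{\rm e}$ and $z^{\rm e}$.

\subsubsection{Convergence}
Let $\tilde u$, $\tilde z$ and $\chi$ be the deviations of $u$, $z$ and the state from this equilibrium. Define $\Phi_i(a)=-z_i^{\rm e}a$ if $u_i^{\rm e}+a$ is within the limits, and $\Phi_i(a)=\infty$ otherwise. By \eqref{eq:z}, $\Phi_i\ge0=\Phi_i(0)$ and $\tilde z_i\in\partial\Phi_i(\tilde u_i)$. The convex conjugate $\Psi_i$ of $\Phi_i$ is nonnegative, and
\[
\tilde u_i(t)\tilde z_i(t')\le\Phi_i(\tilde u_i(t))+\Psi_i(\tilde z_i(t')),
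\]
with equality for $t=t'$. Integrating against the impulse response of $H$, as in \cite{zf}, gives
\[
\int_0^T\tilde u_i\,(H\tilde z_i)\,dt\le H(0)\int_0^T\tilde u_i\tilde z_i\,dt .
\]
Thus $\zeta=(1-H)\tilde z$ satisfies $\int_0^T\zeta^\top R\tilde u\,dt\ge0$.

Now $R\tilde u$ equals $-G\zeta$ plus a free response of $L^2$ norm $O(|\chi(0)|)$. By \eqref{eq:spr}, the $L^2$ norms of $\zeta$ and $\tilde z$ are $O(|\chi(0)|)$. Since the linear system is stable, there is a constant $c_1$ with $\sup_t|\chi(t)|\le c_1|\chi(0)|$ and $\|\chi\|_{L^2}\le c_1|\chi(0)|$. Applying the first bound from every initial time $t\le T$ yields $T|\chi(T)|^2\le c_1^4|\chi(0)|^2$. So $|\chi|$ is at least halved over every interval of length $4c_1^4$, which proves Proposition~\ref{prop:suff}.\hfill$\square$

\section{Proof of the Converse}\label{app:nec}
We use symmetric limits and periodic signals with only odd harmonics. The norm $\|\cdot\|$ is the root mean square, and hats denote complex Fourier coefficients. Put $x=u+z$. The device equations say that $u=\sat x$ and that, at every harmonic,
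\begin{equation}\label{eq:star}
M\hat u+(1+gK)(\hat x-\hat u)=MK\hat f .
\end{equation}
The function $\rho(x)=2\sat x-x$ is odd and $1$-Lipschitz. At a harmonic where \eqref{eq:reg} holds, \eqref{eq:star} is equivalent to
\begin{equation}\label{eq:scatter}
\begin{gathered}
\hat x=C\,\widehat{\rho(x)}+E\hat f,\\
C=\frac{1+gK-M}{1+gK+M},\qquad E=\frac{2MK}{1+gK+M},
\end{gathered}
\end{equation}
with $|C|<1$ and $|E|\le2|K|$. Let $C_0$ be the function $C$ for $K=K_0$, and put $q=\max_{\omega\in\Rb}|C_0(\jj\omega)|<1$.

Square-integrable signals that satisfy $u=\sat x$, and satisfy \eqref{eq:net} and \eqref{eq:star} at every harmonic, define a periodic solution of the state equations. Indeed, all controllers and filters are stable, and $f$ has zero mean.

\subsection{Values that Witness the Failure of \eqref{eq:DC}}
Let \eqref{eq:DC} fail at $\omega_1$. Normalize $v=1$ and consider the set
\[
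\Big\{\Big(\xi,\;P\big(\tfrac{\xi+1}{\kappa}+g,\,\xi\big)\Big):\ \xi\in\mathbb C,\ \kappa\in\Omega_{\omega_1}\setminus\{0\}\Big\}
\]
in $\mathbb C\times\mathbb R$. We claim that its convex hull meets the ray $\{0\}\times(-\infty,0)$.

Otherwise, separation gives $(b,\mu)\ne0$ with $b\ge0$ and $bP-\re(\mu\xi^*)\ge0$ on the set. As $\xi$ is arbitrary, $b\neq0$, and we take $b=1$. By homogeneity and continuity, $Q_{\kappa,\mu}$ is then positive semidefinite for all $\kappa\in\Omega_{\omega_1}$. Its determinant is a concave polynomial of degree at most two in $(\re\kappa,\im\kappa)$. It is not identically zero, since by \eqref{eq:disc} this would require $\mu=g=0$ and $2dg=1$. Being nonnegative on the open set $\Omega_{\omega_1}$, it is therefore positive there. Thus $\Omega_{\omega_1}\subset\mathcal D(\mu)$, a contradiction.

Hence there are finitely many pairs $(\kappa_a,\xi_a)$ with $\kappa_a\ne0$, and probabilities $w_a>0$, such that
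\begin{equation}\label{eq:witness}
\sum_aw_a\xi_a=0,\qquad\sum_aw_aP\big(\tfrac{\xi_a+1}{\kappa_a}+g,\,\xi_a\big)<0 .
\end{equation}
Since $\Omega$ is open, we may assume that all $\kappa_a$ lie in $\Omega_{\omega_0}$ for some $\omega_0\in(0,\infty)$, after conjugating all pairs if necessary.

Let $\mathbb B=\{\zeta:|\zeta-\tfrac12|\le\tfrac12\}$ and $\kappa^0=K_0(\jj\omega_0)$. For each $a$ there is a complex polynomial $\phi_a$ with
\begin{equation}\label{eq:phi}
\phi_a(0)=0,\quad\kappa^0+\phi_a(1)=\kappa_a,\quad\kappa^0+\phi_a(\mathbb B)\subset\Omega_{\omega_0}.
\end{equation}
To construct it, join $\kappa^0$ to $\kappa_a$ by a polynomial path $\psi:[0,1]\to\Omega_{\omega_0}$. This is possible because the section is open and connected. The polynomial $\psi$ maps a complex neighborhood $U$ of $[0,1]$ into the section. For large $\lambda$, the function $\log(1+\lambda\zeta)/\log(1+\lambda)$ maps $\mathbb B$ into $U$. It is analytic near $\mathbb B$ and fixes $0$ and $1$. Approximate it uniformly on $\mathbb B$ by a polynomial that fixes $0$ and $1$, and compose with $\psi-\kappa^0$.

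Let $\Omega'\subset\Omega$ be a compact neighborhood of the union of the graph of $K_0$, the sets $\{\omega_0\}\times(\kappa^0+\phi_a(\mathbb B))$, and their mirror images at $-\omega_0$. This set does not depend on $M$.

\subsection{Pulses and Noise on a Torus}
We first treat the phases of the tones as independent variables $\vartheta=(\vartheta_0,\dots,\vartheta_N)\in(\mathbb R/2\pi\mathbb Z)^{N+1}$. Let $\mathcal H$ be the space of real $L^2$ functions whose Fourier coefficients vanish at all $\alpha\in\mathbb Z^{N+1}$ with $\alpha_0$ even. The tones are indexed by the cube
\[
\Sigma=\{1\}\times\{-1,1\}^N .
\]
Draw independent labels $\sigma=(\sigma_\alpha)_{\alpha\in\Sigma}$ with law $(w_a)$. With $M_0=M(\jj\omega_0)$, define
\begin{align*}
z^\circ&=2\re\sum_{\alpha\in\Sigma}M_0e^{\jj\alpha\cdot\vartheta}=2\re(M_0e^{\jj\vartheta_0})\prod_{l=1}^N2\cos\vartheta_l,\\
u^\circ&=2\re\sum_{\alpha\in\Sigma}\xi_{\sigma_\alpha}e^{\jj\alpha\cdot\vartheta},\qquad x^\circ=u^\circ+z^\circ .
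\end{align*}
Choose the limits $\pm\ell$ with $\ell=(3/2)^N$.

\subsubsection{Saturation separates the two signals}
The error $\Delta=\sat x^\circ-u^\circ$ satisfies $|\Delta|\le\min(|z^\circ|,2\ell)+|u^\circ|^2/\ell$, and so
\[
\Delta^2\le4\ell|z^\circ|+2|u^\circ|^4/\ell^2 .
\]
The mean of $|z^\circ|$ is $|M_0|(4/\pi)^{N+1}$. By \eqref{eq:witness}, $u^\circ(\vartheta)$ is a sum of $2^N$ independent centered terms, each bounded by $2\max_a|\xi_a|$. The usual moment estimate for random trigonometric sums (cf.\ \cite{sz}) gives $\mathbb E|u^\circ(\vartheta)|^4\le48\cdot4^N\max_a|\xi_a|^4$. Therefore
\begin{equation}\label{eq:small}
2^{-N}\,\mathbb E\|\Delta\|^2=O\big((3/\pi)^N+(8/9)^N\big)\to0 .
\end{equation}

\subsubsection{Closing the internal loop}
Let $\mathcal C$ be the Fourier multiplier on $\mathcal H$ with symbol $0$ on $\pm\Sigma$ and $C_0(\jj\alpha_0\omega_0)$ elsewhere. Its norm is at most $q$, so
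\begin{equation}\label{eq:torus}
x=x^\circ+\mathcal C\rho(x)
\end{equation}
has a unique solution in $\mathcal H$. Put $u=\sat x$. Since $\rho(x^\circ)=u^\circ-z^\circ+2\Delta$, we have $\mathcal C\rho(x^\circ)=2\mathcal C\Delta$. Hence $\|x-x^\circ\|\le2q\|\Delta\|/(1-q)$, and
\begin{equation}\label{eq:uerr}
\|u-u^\circ\|\le\tfrac{1+q}{1-q}\|\Delta\| .
\end{equation}

\subsubsection{The error is small at every tone}
Each reflection $\vartheta_l\mapsto-\vartheta_l$ with $l\ge1$ commutes with $\mathcal C$ and $\rho$, fixes $z^\circ$, and preserves the law of $u^\circ$. By uniqueness in \eqref{eq:torus}, it preserves the law of $u-u^\circ$. The reflections generate a group that acts transitively on $\Sigma$. Thus $\mathbb E|\hat u_\alpha-\xi_{\sigma_\alpha}|^2$ is the same for all $\alpha\in\Sigma$. By Parseval's identity it is at most $2^{-N}\mathbb E\|u-u^\circ\|^2$, which tends to zero by \eqref{eq:small} and \eqref{eq:uerr}.

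For $\alpha\in\Sigma$ we have $\hat x_\alpha=\xi_{\sigma_\alpha}+M_0$. Define $\hat f_\alpha$ by \eqref{eq:star} with $K=\kappa_{\sigma_\alpha}$ and $M=M_0$. It differs from $(\xi_{\sigma_\alpha}+1)/\kappa_{\sigma_\alpha}+g$ by a bounded multiple of $\hat u_\alpha-\xi_{\sigma_\alpha}$. Since $P$ is quadratic, \eqref{eq:witness} lets us fix $N$ such that
\begin{equation}\label{eq:negtorus}
\mathbb E\,P(\hat f_\alpha,\hat u_\alpha)<0\qquad\text{for every }\alpha\in\Sigma .
\end{equation}

\subsection{Periodic Signals and Compliant Controllers}
\subsubsection{Restriction to a closed line}
For an integer $J$, put
\[
\mathbf k=(2J^{N+1}+1,\,2J,\,2J^2,\dots,2J^N),\qquad\varpi=\omega_0/\mathbf k_0 .
\]
The integer $\alpha\cdot\mathbf k$ has the parity of $\alpha_0$. For fixed $\alpha\ne0$ it is nonzero when $J$ is large, and $\omega_\alpha:=(\alpha\cdot\mathbf k)\varpi\to\alpha_0\omega_0$ as $J\to\infty$. For large $J$, the set $S=\{\alpha\cdot\mathbf k:\alpha\in\Sigma\}$ thus consists of $2^N$ odd positive integers.

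For a continuous function $F$ on the torus, write $F^J(t)=F(\mathbf k\varpi t)$. Then $\|F^J\|\to\|F\|$, and the coefficient of $F^J$ at the harmonic $\alpha\cdot\mathbf k$ tends to $\hat F_\alpha$. Both facts are clear for trigonometric polynomials and extend by uniform approximation. Let $\mathcal C_J$ have symbol $0$ on $\pm S$ and $C_0(\jj k\varpi)$ at the other odd $k$. For a trigonometric polynomial $F\in\mathcal H$ we have $\|\mathcal C_JF^J-(\mathcal CF)^J\|\to0$.

Fix $\sigma$, and let $x_J$ solve
\begin{equation}\label{eq:line}
x_J=(x^\circ)^J+\mathcal C_J\rho(x_J).
\end{equation}
Given $\delta>0$, take trigonometric polynomials $F,G\in\mathcal H$ within $\delta$ of $x$ and of $\rho(x)$. Then $\|G-\rho(F)\|\le2\delta$ and $\|F-x^\circ-\mathcal CG\|\le2\delta$. It follows that
\[
\limsup_{J\to\infty}\|F^J-(x^\circ)^J-\mathcal C_J\rho(F^J)\|\le4\delta,
\]
and hence $\limsup_J\|x_J-F^J\|\le4\delta/(1-q)$. Also $\|\sat F-u\|\le\delta$. As $\delta$ is arbitrary, the coefficient of $\sat x_J$ at $\alpha\cdot\mathbf k$ tends to $\hat u_\alpha$ for each $\alpha\in\Sigma$.

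\subsubsection{Controllers}
Let $\bar\phi_a$ be $\phi_a$ with conjugated coefficients, and put
\begin{multline*}
K_\sigma(s)=K_0(s)+\sum_{\alpha\in\Sigma}\Big[\phi_{\sigma_\alpha}\Big(\frac{\epsilon}{s-\jj\omega_\alpha+\epsilon}\Big)\\+\bar\phi_{\sigma_\alpha}\Big(\frac{\epsilon}{s+\jj\omega_\alpha+\epsilon}\Big)\Big].
\end{multline*}
This function is real, stable and strictly proper. On the imaginary axis all the arguments lie in $\mathbb B$. As $\epsilon\to0$, each term tends to zero uniformly outside any neighborhood of its own frequency.

Take $J$ large and then $\epsilon$ small. By \eqref{eq:phi}, $K_\sigma$ complies with $\Omega'$, and $K_\sigma(\jj\omega_\alpha)$ is arbitrarily close to $\kappa_{\sigma_\alpha}\ne0$. Moreover, $K_\sigma-K_0$ is uniformly and arbitrarily small at the harmonics outside $\pm S$. Replacing $K_0$ by $K_\sigma$ in the symbol of $\mathcal C_J$ therefore keeps \eqref{eq:line} a contraction and changes its solution arbitrarily little.

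Call the new solution $x_\sigma$, and put $u_\sigma=\sat x_\sigma$. Define $\hat f_\sigma$ by \eqref{eq:star} on $\pm S$, and as zero elsewhere. By \eqref{eq:scatter}, this is an exact trajectory of the device with controller $K_\sigma$. Take one device for each of the finitely many $\sigma$, with rating $r_\sigma$ equal to the probability of $\sigma$. The strict inequalities \eqref{eq:negtorus} persist, so
\begin{equation}\label{eq:neg}
\sum_\sigma r_\sigma P(\hat f_{\sigma,k},\hat u_{\sigma,k})<0\qquad\text{for every }k\in S .
\end{equation}
The list of controllers, consisting of $K_0$ and the $K_\sigma$, is now fixed.

\subsection{A Network that Sustains the Oscillation}
We call a device \emph{linear} if it has controller $K_0$ and its saturation is replaced by the identity. At the end we give each linear device limits above its peak demand, which leaves its trajectory unchanged.

\subsubsection{Balancing the dissipation}
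For each $k\in S$, add two linear devices that carry only the harmonic $k$, with $\hat f_k=1$ and $\hat f_k=\jj$. Each dissipates $d+\re K_0(\jj k\varpi)>0$. By \eqref{eq:neg}, we can choose their ratings so that the total dissipation at this harmonic is zero.

Call all devices introduced so far \emph{ports}. Let $R$ be their rating matrix, and let $F_k$ and $U_k$ collect their coefficients $\hat f_k$ and $\hat u_k$. The vector $R(dF_k+U_k)$ lies in the real hyperplane
\[
\Pi_k=\{w:\re(F_k^*w)=0\}.
\]
The vectors $\re F_k$ and $\im F_k$ are linearly independent. Their images $b'$ and $b''$ under a real symmetric matrix can therefore be prescribed freely, subject only to $(\re F_k)^\top b''=(\im F_k)^\top b'$. So $B\mapsto\jj BF_k$ maps the real symmetric matrices onto $\Pi_k$. Choose such matrices $B_k$ with
\[
\jj B_kF_k+R(dF_k+U_k)=0,\qquad k\in S .
\]

\subsubsection{Realizing the matrices $B_k$ with lines}
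Let $\nu>0$ not be an integer multiple of $\varpi$. A \emph{block} is an auxiliary bus with pure inertia $2/\nu^2$, joined to the ports $i$ and $l$ by lines of unit weight; $i=l$ is allowed. Eliminating this bus gives the admittance, from port frequencies to port powers,
\[
\frac1s\Big[\mathbf e_i\mathbf e_i^\top+\mathbf e_l\mathbf e_l^\top-\frac{\nu^2(\mathbf e_i+\mathbf e_l)(\mathbf e_i+\mathbf e_l)^\top}{2(s^2+\nu^2)}\Big],
\]
where $\mathbf e_i$ are the unit vectors. Scaling the inertia and the weights realizes every positive multiple of it.

A block with admittance $Y$ defines the tuple $(Y(\jj k\varpi)/\jj)_{k\in S}$ of real symmetric matrices. Multiply the tuple by $|\nu-k\varpi|$, and let $\nu\to k\varpi$ from either side. The limits are multiples of $(\mathbf e_i+\mathbf e_l)(\mathbf e_i+\mathbf e_l)^\top$ of both signs in position $k$, and zero in all other positions. They span the space of tuples. The convex cone generated by the blocks is thus dense in a finite-dimensional space, and so equals that space.

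Choose finitely many blocks $Y_b$ that generate the space as a cone and connect all ports. Zero is a combination of them with strictly positive coefficients. Hence there are $t_b>0$ with $\sum_bt_bY_b(\jj k\varpi)=\jj B_k$ for all $k\in S$.

Let the vector $\mathbf t$ collect the $t_b$ and the ratings of the linear ports, and let $\mathbf t_0$ be its present value. The affine map
\[
\mathcal R(\mathbf t)=\Big(\sum_bt_bY_b(\jj k\varpi)F_k+R(dF_k+U_k)\Big)_{k\in S}
\]
vanishes at $\mathbf t_0$. Its linear part is surjective: the $t_b$ produce all of $\prod_k\Pi_k$, and the rating of a linear port moves only its own position $k$, transversally to $\Pi_k$. From now on, $\mathbf t$ ranges over a small closed ball of positive vectors around $\mathbf t_0$.

\subsubsection{Suppressing the other harmonics}
With $\nu_k=(k-\frac12)\varpi$, consider the Foster function \cite{foster}
\[
Y_{\rm F}(s)=s\prod_{k\in S}\frac{s^2+k^2\varpi^2}{s^2+\nu_k^2}=s+\sum_{k\in S}\beta_k\frac{2s}{s^2+\nu_k^2}.
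\]
Its poles and zeros interlace, so $\beta_k>0$. It vanishes at the harmonics in $\pm S$ and is bounded away from zero at the other odd harmonics. A block with $i=l$ has the admittance $2s/(s^2+\nu^2)$ at port $i$. Thus $\Lambda Y_{\rm F}I$ is realized by giving each port the total inertia $r_im_i=\Lambda$ and attaching scaled blocks.

Now replace every auxiliary pure inertia by a linear device with the same total inertia and a small rating. No block resonates at a harmonic. For each $\Lambda$, we can therefore choose this rating, independently of $\mathbf t$, so small that the admittance seen at the ports satisfies
\[
\Big\|\mathcal Y(\jj k\varpi)-\Lambda Y_{\rm F}(\jj k\varpi)I-\sum_bt_bY_b(\jj k\varpi)\Big\|\le\frac1\Lambda
\]
for all odd $k$ and all $\mathbf t$. Here $\mathcal Y$ includes the port inertias, and the norm is the matrix norm. Every bus now carries a compliant device. All per-unit inertias exceed $m_0$ if $\Lambda$ is large and the auxiliary rating is small. The network equations reduce to
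\begin{equation}\label{eq:balance}
\mathcal Y(\jj k\varpi)\hat f_k+R(d\hat f_k+\hat u_k)=0 .
\end{equation}

\subsubsection{An exact solution}
For $k\notin\pm S$ and large $\Lambda$, equation \eqref{eq:balance} reads $\hat f_k=-Z_k\hat u_k$. The matrices $Z_k$ are continuous in $\mathbf t$, and they are $O(1/\Lambda)$ uniformly in $k$ and $\mathbf t$. Keep the coefficients of the vector $x$ on $\pm S$ at their present values. At the other harmonics, impose \eqref{eq:scatter}:
\[
\hat x_k=C\,\widehat{\rho(x)}_k-EZ_k\,\widehat{\sat x}_k ,
\]
with diagonal $C$ and $E$. For large $\Lambda$ this is a contraction. Its fixed point is continuous in $\mathbf t$ and lies within $O(1/\Lambda)$ of the present $x$, which is the fixed point for $Z_k=0$.

On $\pm S$, define $\hat f_k$ by \eqref{eq:star} for the saturating ports, and keep its value for the linear ones. All equations now hold, except possibly \eqref{eq:balance} on $\pm S$. The left sides of \eqref{eq:balance} for $k\in S$ form a continuous map
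\[
\mathcal R_\Lambda(\mathbf t)=\mathcal R(\mathbf t)+O(1/\Lambda).
\]
Let $A$ be a right inverse of the linear part of $\mathcal R$. For large $\Lambda$, the map $w\mapsto w-\mathcal R_\Lambda(\mathbf t_0+Aw)$ sends a fixed small ball around zero into itself. By Brouwer's theorem it has a fixed point, which gives a zero of $\mathcal R_\Lambda$.

The corresponding network has a periodic solution. It is nonconstant because each linear port carries a nonzero tone. This proves Proposition~\ref{prop:nec}.\hfill$\square$

\section{Proof of the Characterization}\label{app:main}
Suppose that \eqref{eq:DC} fails. Proposition~\ref{prop:nec} gives a compact $\Omega'$ that is unsafe with every filter regular on it. Since $M=1$ is regular, $(\Omega,g,1)$ is unsafe as well.

Now let \eqref{eq:DC} hold, with the value $\mu_\omega$ at $\omega$. Sections are nonempty, so \eqref{eq:Q} gives $\re\mu_\omega>g-dg^2\ge0$. We use that $Q_{\kappa,\mu}$ is affine in $\mu$ and that $\mathcal D(\mu^*)=\mathcal D(\mu)^*$.

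For (b), a symmetric section lies in both $\mathcal D(\mu_\omega)$ and $\mathcal D(\mu_\omega^*)$, and hence in $\mathcal D(\re\mu_\omega)$. Proposition~\ref{prop:suff} applies with $M=1$ and $H=0$.

For (a), we may enlarge $\Omega'$ by its mirror image under $(\omega,\kappa)\mapsto(-\omega,\kappa^*)$. By compactness, $\Omega'_{\omega'}\subset\mathcal D(\mu_\omega)$ for all $\omega'$ near $\omega$. A partition of unity gives a continuous function $\mu$ on $\Rb$ with $\re\mu>0$ and $\Omega'_\omega\subset\mathcal D(\mu(\omega))$. After averaging $\mu(\omega)$ with $\mu(-\omega)^*$, its argument is an odd continuous function on the circle $\Rb$.

Put $\zeta=(1-s)/(1+s)$. By Fej\'er's theorem, $\arg\mu$ is uniformly approximated on the imaginary axis by $\im\psi(\zeta)$, with $\psi$ a real polynomial. Take a Taylor polynomial of $e^{\psi(\zeta)}$ of high degree. It has no zero in $|\zeta|\le1$ and is positive at $\zeta=-1$. Dividing it by that value gives a filter $M$ for which $|\mu|M/|M|$ is uniformly close to $\mu$. By compactness,
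\[
\Omega'_\omega\subset\mathcal D\big(\lambda(\omega)M(\jj\omega)\big),\qquad\lambda=|\mu|/|M| ,
\]
once the approximations are close enough. Proposition~\ref{prop:suff} shows that $(\Omega',g,M)$ is safe. Finally,
\[
0<Q_{\kappa,\lambda M}(-g,1)=\lambda\re[M^*(1+g\kappa)]
\]
on $\Omega'$, so $M$ is regular. This proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of the Results on the NGGC}\label{app:nggc}
\subsubsection{Sufficiency in (a)}
By \eqref{eq:disc}, the half-plane $d+\re\kappa>\eta$ lies in $\mathcal D(g)$ exactly when \eqref{eq:gain} holds. In that case $g>0$, and Proposition~\ref{prop:suff} applies with $\lambda=g$ and $H=0$.

\subsubsection{Necessity in (a)}
Choose $\beta>\eta$ larger than the reciprocals of the bounds in (1-v) and (1-vi). Define
\[
\Omega_0=\{d+\re\kappa>\beta\},\qquad\Omega_\omega=\{d+\re\kappa>\eta\}\quad(\omega\ne0).
\]
This is an envelope. It admits $K_0=\beta/(1+s)$, and $M=1$ is regular on the graph of $K_0$ for every $g\ge0$. The set $\mathcal D(\mu)$ is bounded unless $\mu=g$. So if \eqref{eq:gain} fails, then \eqref{eq:DC} fails, and Proposition~\ref{prop:nec} provides a finite list of controllers.

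Each device with a controller from this list satisfies (1-i), (1-ii), (1-vi) and (1-viii). The remaining conditions hold for all sufficiently large $m$:
\begin{itemize}
\item Since $\im K(\jj\omega)/\omega$ is bounded, $m\omega+\im K(\jj\omega)\ge0$ for all $\omega\ge0$. This gives (1-iii).
\item Near $\omega=0$ we have $|D|<1/\beta$ for every $m$. Away from $\omega=0$, $D\to0$ uniformly as $m\to\infty$. This gives (1-iv) and (1-v).
\item The limit in (1-vii) is $1/m$.
\end{itemize}
Choosing $m_0$ accordingly yields a compliant network with a nonconstant periodic solution. Multiplying all ratings and line weights by a common factor leaves this solution unchanged and makes all $r_i\ge1$. The devices then also comply in the system units used in \cite{nggc}.

\subsubsection{Part (b)}
For $\tau>0$ and any signal $a$, write $\delta a(t)=a(t)-a(t-\tau)$, where signals keep their equilibrium values for $t<0$. With $e=f-gv$, each device satisfies
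\begin{multline*}
d\,\delta f^2+\delta f\,\delta u=\big(d\,\delta e^2+\delta e\,\delta y\big)+(2dg-1)\,\delta e\,\delta v\\+dg^2\,\delta v^2+g\,\delta u\,\delta v .
\end{multline*}
By (1-viii), the integral of the first bracket over $[0,T]$ is at least $\eta\int_0^T\delta e^2dt$. Saturation gives $\delta u\,\delta v\ge0$. By \eqref{eq:gain}, the integral of the left side is therefore nonnegative.

The difference $\delta p$ equals $\Delta p$ on $[0,\tau)$ and vanishes afterwards. Multiply the differences of \eqref{eq:net} by $\delta f_i$, sum, and integrate. Dropping the nonnegative term $\frac12\delta\theta(T)^\top L\,\delta\theta(T)$, we obtain for $T\ge\tau$
\begin{align*}
\frac12\sum_ir_im_i\,\delta f_i(T)^2&\le\int_0^\tau\big(f(t)-f(0)\big)^\top\Delta p\,dt\\
&=\frac{\tau^2}2\sum_i\frac{\Delta p_i^2}{r_im_i}+o(\tau^2),
\end{align*}
because $\dot f_i(0^+)=\Delta p_i/(r_im_i)$. Dividing by $\tau^2/2$ and letting $\tau\to0$ gives \eqref{eq:rocof}. This proves Theorem~\ref{thm:nggc}.\hfill$\square$

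\end{document}
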